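# The Minimax Regret vs. Bandwidth Trade-off for Recommendation Systems with Latent Content Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless server recommends one of $M$ messages to each of $N$ users per timeslot, using at most $\tau$ broadcast transmissions. Each user has one of $K$ contexts, and the messages fall into at most $L$ unknown content types. We determine the minimax regret over $T$ timeslots up to logarithmic factors, jointly in all six parameters, for every bandwidth at which sublinear regret is possible. We assume no payoff gap and no separation between types.

## 1 Introduction

A wireless recommendation system has two uses for a transmission. It can deliver a message that is known to be good, or it can try one that might be better. Many users can report on the same transmission, so feedback is plentiful while the number of messages under trial is small. A designer needs to know how much regret one more transmission saves, and when it stops saving any.

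Song, Fragouli and Shah (2018) posed this question as a contextual bandit problem with broadcast transmissions. They proposed to speed up learning through latent *content types*, which are classes of messages with the same payoffs. Their algorithms need distinct types to differ by a known amount in every context. Their upper bound under broadcasting still contains the product $KM$ that the types were meant to remove, and their lower bounds do not involve $\tau$.

Our main contribution is the minimax trade-off for latent content types, with the separation assumption removed. For $\tau\ge L$, the minimax regret equals, up to logarithmic factors,

$$
\Gamma=\min\Big\{NT,\ \ N\Big\lceil \frac M\tau\Big\rceil+\sqrt{L(K+M)NT}+\min\Big\{\sqrt{\Phi MNT},\ \Big(\frac{KM}{\tau}\Big)^{1/3}(NT)^{2/3}\Big\}\Big\},
\tag{1}
$$

where

$$
\Phi=\min\Big\{\frac{NL}{\tau},\ \ L\sqrt{\frac K\tau},\ \ K^{2/3},\ \ \frac{K}{\tau-L+1}\Big\}.
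\tag{2}
$$

This holds at every horizon. For long horizons it has three consequences.

* With many users and messages and few types, regret falls first as $\tau^{-1/4}$, then as $\tau^{-1/2}$, and then stops falling.
* $L+\lceil K/L\rceil$ transmissions achieve the same rate as a private transmission to every user, however many users there are.
* Learning is possible with exactly $L$ transmissions, although all of them may be needed for delivery. The rate is then worse than the unconstrained one by a factor of at most $(K/L)^{1/4}$.

For the upper bound, we test whether a message has a known type without estimating its payoffs. The difficulty is to run such a test with small regret. We let the known types that the message still resembles decide which users receive it next. For the lower bound, we show that even an adaptive server cannot concentrate the audience of a briefly transmitted message on a few contexts. This limits what it can learn about that message.

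**Related Work.** Song and Fragouli (2018) study recommendations under a broadcast constraint when the payoffs are known. Parallel contextual bandits (Chan et al. 2021) serve several users per round but do not limit the number of distinct actions. Remote contextual bandits (Pase, Gündüz and Zorzi 2022) limit the bits that describe the actions. Bresler and Karzand (2017) analyze item types without a bandwidth constraint.

The closest gap-free results concern one user per round, with the *contexts* falling into $L$ classes. In our notation, Lee et al. (2023) obtain regret $\tilde O(\sqrt{L^3(K+M)T})$, and Lu and Zhang (2026) obtain the optimal $\tilde O(\sqrt{L(K+M)T})$. Our outer loop has the same form as that of Lu and Zhang. Both use phases of increasing accuracy, take the previous policy as a baseline, and probe at several scales. For $N=1$, formula (1) gives their rate for classes of messages. The dependence on bandwidth has no counterpart in these works.

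Thuot et al. (2024) cluster arms by comparing them with representatives through a product of two independent differences. Our collision test is a bounded version of their statistic. They, and Graf, Thuot and Verzelen (2025), minimize the number of samples needed to recover separated clusters rather than regret. We also borrow three tools from distribution testing: repeated observations of the same point (Batu et al. 2000), random-sign priors (Paninski 2008), and the splitting of frequent points (Diakonikolas and Kane 2016).

## 2 System Model and Problem Formulation

**Contextual Broadcast Bandits.** In each timeslot $t\in[1:T]$, $N$ users arrive with contexts $x_t(1),\dots,x_t(N)$, drawn independently from an unknown distribution $\nu$ on $[1:K]$. The server sees the contexts and assigns a message $a_t(i)\in[1:M]$ to each user $i$. It may use at most $\tau$ distinct messages in a timeslot. It then observes one payoff per user. The payoffs are conditionally independent, lie in $[0,1]$, and have means $\mu(x_t(i),a_t(i))$.

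**Latent Content Types.** Messages $m$ and $m'$ have the same *type* if $\mu(k,m)=\mu(k,m')$ for every $k$. There are at most $L$ types, where $2\le L\le\min\{K,M\}$. Types may have any sizes. Two types may agree on most contexts and be arbitrarily close on the others. The server knows only $K,M,L,N,\tau$ and $T$.

**Regret.** With $\mu^*(k)=\max_m\mu(k,m)$, the regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big[\mu^*(x_t(i))-\mu(x_t(i),a_t(i))\big].
$$

The minimax regret $R^*$ is the infimum over algorithms of the supremum of $R(T)$ over instances.

Song, Fragouli and Shah call this quantity the total regret and split it into a learning part and a broadcasting part. Their trade-off bounds concern the learning part when users are grouped at random. Here the server chooses the groups. For $\tau\ge L$ the broadcasting part then vanishes, since a server that knows $\mu$ can send one message of each type.

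**Range of Bandwidths.** If $\tau<\min\{L,N\}$, then $R^*$ is linear in $T$. To see this, take $L$ contexts that each reward a different single type. In every timeslot, $\tau+1$ of them appear with a fixed positive probability. If $N\le\tau<L$, the constraint is vacuous and the problem is the same as for $\tau=L$. We therefore assume $\tau\ge L$.

**Notation.** Let $\ell=\lceil c_0\log(KMNT)\rceil$, where $c_0$ is a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le C\ell^CY$ for an absolute constant $C$, and $X=\tilde\Theta(Y)$ if $X\lesssim Y\lesssim X$.

**Problem Formulations.** We answer two questions.

1. What regret can be achieved with $\tau$ transmissions when the types are unknown and not separated? (Section 3)
2. Is this regret optimal, and how much bandwidth is worth having? (Section 4)

## 3 Learning Content Types over Broadcast Transmissions

**Illustrating Example.** This informal example explains (2). Suppose most messages pay $1/2$ everywhere. Each of $j$ hidden messages deviates by $\pm\varepsilon$ on a $1/j$ fraction of the contexts. Suppose $\sigma$ transmissions per timeslot are free for the search. We measure the duration of the search by the number of arriving users per message examined.

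With $N=K$, each free transmission can reach $K/\sigma$ contexts. Keeping a message on the air for $\varepsilon^{-2}$ timeslots estimates its payoffs there, at a cost of $(K/\sigma)\varepsilon^{-2}$ users.

Deciding only whether the message has the common type can be faster. Summing squared deviations over the contexts succeeds after $n$ timeslots once $n\varepsilon^2/j$ exceeds $\sqrt{\sigma/K}$. This costs $j\sqrt{K/\sigma}\,\varepsilon^{-2}$ users.

When $N$ is small, we can instead transmit the message only when one of $j$ chosen contexts appears. This costs $(Nj/\sigma)\varepsilon^{-2}$ users.

The best of the three methods costs $\varphi(j,\sigma)\varepsilon^{-2}$, where

$$
\varphi(j,\sigma)=\min\Big\{\frac{Nj}{\sigma},\ \frac K\sigma,\ j\sqrt{\frac K\sigma}\Big\}.
$$

A type that is still hidden occupies no transmission, so $\sigma=\tau-L+j$. The worst $j$ gives $\Phi$, up to a constant factor. At a loss of $\varepsilon$ per user, the server can also stop delivering an $\varepsilon$ fraction of the known types. This produces the $T^{2/3}$ term in (1).

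In general, a message under test may be poor for most users. Moreover, a known type can be measured accurately only where it is good. Routine 1 below handles both problems.

**Algorithm 1 Description.** We replace each payoff by a Bernoulli variable with that mean. We describe the algorithm for *balanced* arrivals, meaning $1/(2K)\le\nu_k\le3/K$ for all $k$. Appendix A.6 reduces every unknown $\nu$ to this case.

A *policy* is a map $\pi:[1:K]\to[1:M]$, and its range is its *catalog*. The first policy always sends message 1. The algorithm runs one phase for each $\varepsilon=1,\frac12,\frac14,\dots$ that is at least

$$
\varepsilon^*=\sqrt{\frac{L(K+M)}{NT}}+\min\Big\{\sqrt{\frac{\Phi M}{NT}},\ \Big(\frac{KM}{\tau NT}\Big)^{1/3}\Big\}.
$$

It then follows its last policy.

Consider a phase with $\varepsilon=2^{-H}$ that starts from a policy $\pi$ with catalog $\mathcal C$ of size $r$. Remove the $\lfloor\varepsilon r/2\rfloor$ catalog messages that serve the fewest contexts, and give those contexts any remaining catalog message. Call the resulting policy $\pi_0$. Set

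$$
j=L-r,\qquad \sigma=\tau-r+\lfloor\varepsilon r/2\rfloor,\qquad v(k)=\mu(k,\pi(k)).
$$

For $h=0,\dots,H$, set

$$
g_h=2^{-h},\qquad n_h=\frac{\ell}{g_h^2},\qquad p_h=\frac{\varepsilon}{g_h\,j\,\ell^2},\qquad y_h=\frac{\ell^3j}{\varepsilon g_h}\sqrt{\frac\sigma K}.
$$

The last two are used only when $j\ge1$.

Users who are not needed for exploration are served by a *default policy*. It is $\pi$ while catalog messages are sampled in Step 1 or in item (i) of Routine 1. At all other times in the phase it is $\pi_0$, which leaves $\sigma$ transmissions free. Payoffs are collected with the *group schedule* of Lemma 1, except where its *unicast schedule* is specified.

*Algorithm 1: One Phase*

* **Step 1 (baseline).** Collect $n_H$ payoffs of $\pi(k)$ in each context $k$. Let $\hat v(k)$ be their average.
* **Step 2 (screening).** Start with the *reference set* $\mathcal S=\mathcal C$. The *pending set* $\mathcal F$ starts as $[1:M]$ if $j\ge1$, and is empty if $j=0$. Run Routine 1. If it flags no message, go to Step 3. Otherwise replace $\mathcal F$ by the flagged messages, add $L$ independent uniform draws from this new $\mathcal F$ to $\mathcal S$, and run Routine 1 again. Make at most $\ell$ passes.
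* **Step 3 (update).** For $a\in\mathcal S$, use the last pass to define $\hat w(k,a)=\max\{\hat\mu_H(k,a),\hat v(k)\}$ if $k\in P_H(a)$, and $\hat w(k,a)=\hat v(k)$ otherwise. Start with $\mathcal C'=\mathcal C$. Go through $a\in\mathcal S$, adding $a$ to $\mathcal C'$ if $|\mathcal C'|<L$ and $\|\hat w(\cdot,a)-\hat w(\cdot,a')\|_\infty>2\varepsilon$ for all $a'\in\mathcal C'$. In context $k$, the new policy $\pi'$ sends a maximizer of $\hat w(k,\cdot)$ over $\mathcal C'$ if the maximum exceeds $\hat v(k)$, and sends $\pi(k)$ otherwise.

In Routine 1, $P_h(a)$ and $Q_h(m)$ are the contexts in which a reference $a$ and a pending message $m$ may still be sampled. The set $V(m)$ holds the references that $m$ still resembles.

*Routine 1: One Screening Pass*

Set $P_0(a)=Q_0(m)=[1:K]$ and $V(m)=\mathcal S$. All messages in $\mathcal F$ start *active*. For each stage $h=0,\dots,H$, do the following.

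* **(i)** For each $a\in\mathcal S$ and $k\in P_h(a)$, collect $n_h$ fresh payoffs, with average $\hat\mu_h(k,a)$. Treat $\mathcal C$ as one group and split $\mathcal S\setminus\mathcal C$ into as few groups of size at most $\sigma$ as possible. Set
$$P_{h+1}(a)=\{k\in P_h(a):\hat\mu_h(k,a)\ge\hat v(k)-2g_h\}.$$
* **(ii)** Test each active $m$ against every $a\in V(m)$, using the same payoffs of $m$ for all $a$. Delete the rejected references from $V(m)$.
* **(iii)** If $V(m)$ is empty, *flag* $m$ and make it inactive. Otherwise pick any $a_h\in V(m)$ and set $Q_{h+1}(m)=Q_h(m)\cap P_{h+1}(a_h)$.

A message that is still active at the end is *cleared*.

The test in item (ii) is chosen as follows.

* If $\varphi(j,\sigma)=Nj/\sigma$, we are in *unicast mode*. Then $N\le K$, and we run Routine 2 on all active messages with the unicast schedule.
* Otherwise we are in *group mode*. We split the active messages into as few groups of size at most $\sigma$ as possible and handle one group at a time. We use Routine 2 if $y_h\ge g_h^{-2}$ and Routine 3 otherwise.

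*Routine 2: Probe Test*

For each message $m$, select each $k\in Q_h(m)$ independently with probability $\theta=\min\{1,\ell/(p_hK)\}$. Collect $n_h$ payoffs of $m$ in each selected context. Reject $a$ if, in some selected $k\in P_h(a)$, their average differs from $\hat\mu_h(k,a)$ by more than $g_h/2$.

*Routine 3: Collision Test*

* Write $y=y_h$, and let $n$ be the largest odd integer not exceeding $\max\{1,y\}$. Give the messages of the group distinct labels in $[1:\sigma]$. Give each context an independent uniform label in $[1:\sigma]$.
* Take two consecutive windows from the stream of users, with independent $\mathrm{Poisson}(4yK)$ lengths. If $k\in Q_h(m)$ has the label of $m$, send $m$ to the first $n$ users with context $k$ in each window. Call such a $k$ *complete* for $m$ if both windows contain at least $n$ such users.
* For each complete $k\in P_h(a)$, pair these $2n$ payoffs with $2n$ distinct payoffs of $a$ in context $k$ from item (i). Turn each pair into a sign: its difference if that is nonzero, and a fair coin otherwise. Let $Z_k$ be the product of the majority signs of the two windows. Set $Z_k=0$ for all other $k$.
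* Reject $a$ if $\sum_kZ_k\ge z$, where $z=q\,p_hKng_h^2/12$ and $q=\min\{1,y\}^2/(4\sigma)$.

**Algorithm 1 Performance.** Appendix A proves the following bound.

**Theorem 1.** *Let $\tau\ge L$. Algorithm 1, combined with the reduction of Appendix A.6, runs in polynomial time and makes at most $\tau$ transmissions per timeslot. For every context distribution and every payoff matrix with at most $L$ types, it achieves $R(T)\lesssim\Gamma$.*

## 4 Regret vs. Bandwidth Trade-off

**Lower Bound.** No algorithm improves on Theorem 1 by more than logarithmic factors, for any values of the parameters. The proof is in Appendix B.

**Theorem 2.** *Let $\tau\ge L$. For every algorithm there is an instance with at most $L$ types, uniform arrivals and Bernoulli payoffs on which $R(T)\gtrsim\Gamma$. Hence $R^*=\tilde\Theta(\Gamma)$.*

**Shape of the Trade-off.** The formula simplifies for long horizons, as Appendix C verifies.

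**Proposition 1.** *If $T\ge M(N+L^2)+KL$, then*

$$R^*=\tilde\Theta\Big(\sqrt{\big(L(K+M)+M\Phi\big)NT}\Big).$$

*In particular:*

*(a) For every $N$, the bandwidth $\tau=L+\lceil K/L\rceil$ achieves the unconstrained rate $\tilde\Theta(\sqrt{L(K+M)NT})$.*

*(b) At $\tau=L$, we have $\Phi=\min\{N,\sqrt{KL},K^{2/3}\}$.*

*(c) If $M,N\ge K$ and $\tau\ge2L$, then*

$$
R^*=\tilde\Theta\big(\sqrt{MNT}\big)\times
\begin{cases}
(L^2K/\tau)^{1/4}, & \tau\le K/L^2,\\
(K/\tau)^{1/2}, & K/L^2\le\tau\le K/L,\\
L^{1/2}, & \tau\ge K/L.
\end{cases}
$$

These are worst-case rates, and we have not optimized the logarithmic factors. They do not determine the gap-dependent regret. They also do not determine the learning part of the regret when $\tau<\min\{L,N\}$, where the total regret is linear.

## Appendix A: Proof of Theorem 1

If $\varepsilon^*\ge1$, then $\Gamma=NT$ and there is nothing to prove. Otherwise $\varepsilon^*\ge(NT)^{-1/2}$ implies $H+1\le\ell$ in every phase. We call a probability *negligible* if it is $O(e^{-c\ell})$ for an absolute constant $c>0$. Arrivals are balanced until Section A.6.

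### A.1 Collecting Payoffs

**Lemma 1.** *Let $E$ be a set of context–message pairs, at most $d$ of which share a context, and let $n\ge\ell$. Each schedule below collects $n$ payoffs for every pair, with negligible failure probability per pair.*

*(a) Group schedule. If the messages in $E$ and the catalog of the default policy together number at most $\tau$, then $\lceil4Kdn/N\rceil$ timeslots suffice.*

*(b) Unicast schedule. If $N\le K$ and $\sigma\ge1$ transmissions are free, then $O\big(n(Kd/N+|E|/\sigma)\big)$ timeslots suffice.*

*Proof.* (a) Give each user a message whose quota in that user's context is unfilled, if there is one. Each context arrives at least $2dn$ times in expectation. By the Chernoff bound it arrives at least $dn$ times, except with probability $e^{-dn/4}$.

(b) Split $E$ into $d$ lists with no repeated context. Cut the lists into at most $d+|E|/\kappa$ pieces of size at most $\kappa=\lceil\sigma K/(24N)\rceil$. Spend $\lceil16nK/N\rceil$ timeslots on each piece. In each timeslot, the first $\sigma$ users whose contexts occur in the piece receive the corresponding messages.

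A context $k$ of the piece appears in a timeslot with probability at least $1-e^{-N/(2K)}\ge N/(4K)$. Condition on the position of its first appearance. Since $1-\nu_k\ge1/4$, each earlier user belongs to the piece with probability at most $12(\kappa-1)/K\le\sigma/(2N)$. By Markov's inequality, $k$ is served with conditional probability at least $1/2$. So the expected number of timeslots in which $k$ is served is at least $2n$, and the Chernoff bound applies. ∎

Within a stage, no scheduling decision depends on that stage's payoffs. We may therefore regard these payoffs as drawn in advance, independently of the arrivals.

### A.2 The Tests

For an active message $m$ and a reference $a$, define

$$
D_h(m,a)=\{k\in Q_h(m)\cap P_h(a):|\mu(k,m)-\mu(k,a)|\ge g_h\}.
$$

This set is determined before stage $h$ starts.

**Lemma 2.** *Condition on the history before stage $h$. Except with negligible probability, the test of $m$ against $a$ accepts if they have the same type, and rejects if $|D_h(m,a)|>p_hK$.*

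*Proof.* Write $g=g_h$ and $p=p_h$.

*Probe test.* By Hoeffding's inequality, each average is within $g/5$ of its mean, except with negligible probability. Equal means then give a difference of at most $2g/5$. A selected context in $D_h(m,a)$ gives a difference of at least $3g/5$. If $|D_h(m,a)|>pK$, the selection misses this set with probability at most $e^{-\ell}$.

*Collision test.* The numbers of arrivals of the contexts in the two windows are independent Poisson variables with means in $[2y,12y]$. Each of them is at least $n$ with probability between $\min\{1,y\}/2$ and $12\min\{1,y\}$. For $y<1$ this follows from $n=1$. For $y\ge1$ it follows from $n\le y$ and the standard fact that a Poisson median is at least the mean minus $\log2$. So each $k\in Q_h(m)$ is complete with a probability $q_k\in[q,576q]$, and the $Z_k$ are independent.

Let $\psi(\delta)$ be the mean of the majority of $n$ independent signs of mean $\delta$. For $k\in Q_h(m)\cap P_h(a)$,

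$$\mathbb EZ_k=q_k\,\psi\big(\mu(k,m)-\mu(k,a)\big)^2\ge0.$$

The function $\psi$ is odd and increasing, and

$$
\psi'(\delta)=n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-\delta^2)^{(n-1)/2}\ge\sqrt{\frac{n}{2e}}\qquad\text{for }\delta^2\le\frac1n.
$$

This test is used only when $y<g^{-2}$, so $ng^2\le1$ and $\psi(g)^2\ge ng^2/6$. Thus $\sum_k Z_k$ has mean $0$ if the types agree, and mean at least $2z$ if $|D_h(m,a)|>pK$.

We have $|Z_k|\le1$, $\sum_k\mathbb EZ_k^2\le576qK$ and $z\le qK$. By Bernstein's inequality, the sum deviates from its mean by $z$ or more with probability at most $2\exp(-cz^2/(qK))$. Finally, $n\ge\max\{1,y\}/3$ gives $qn^2\ge y^2/(36\sigma)$, so

$$
\frac{z^2}{qK}=\frac{qn^2Kp^2g^4}{144}\ge\frac{y^2Kp^2g^4}{5184\,\sigma}=\frac{\ell^2}{5184}.\qquad∎
$$

We say that a *failure* occurs in any of the following cases.

* A collection under Lemma 1 is incomplete.
* Some $\hat\mu_h$ is off by more than $g_h/5$, or some $\hat v$ by more than $\varepsilon/5$.
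* A test violates the conclusion of Lemma 2.
* The $\ell$-th pass of a phase flags a message.

The first three cases form a union of $\mathrm{poly}(K,M,\ell)$ events of negligible probability. In their absence, a message whose type occurs in $\mathcal S$ is never flagged. Suppose the types have shares $s_1,\dots,s_L$ of $\mathcal F$. The expected share of $\mathcal F$ whose type is missed by the $L$ draws is $\sum_is_i(1-s_i)^L\le1/e$. So the fourth case adds probability at most $Me^{-(\ell-1)}$ per phase.

For large $c_0$, the total failure probability is at most $1/(NT)$. Failures therefore contribute at most $1$ to the regret.

### A.3 Screening

If no failure has occurred, the definition of $P_h$ gives

$$
k\in P_h(a)\ \Rightarrow\ \mu(k,a)\ge v(k)-5g_h,\qquad
k\in P_h(a)\setminus P_{h+1}(a)\ \Rightarrow\ \mu(k,a)<v(k)-g_h.
\tag{3}
$$

The next lemma shows that screening is cheap and that a cleared message has little to offer. Neither conclusion requires the surviving references to have the type of $m$.

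**Lemma 3.** *Consider a pass, and let $f(k)=\max_{a\in\mathcal S}\mu(k,a)$.*

*(a) If $m$ is active at the start of stage $h$ and no failure occurred earlier, then*

$$\frac1K\sum_{k\in Q_h(m)}\big(v(k)-\mu(k,m)\big)_+\le9g_h.$$

*(b) If $m$ is cleared and no failure has occurred, then*

$$\frac1K\sum_k\big(\mu(k,m)-f(k)-\varepsilon\big)_+\le\frac{2\varepsilon}{j}.$$

*Proof.* Write $\delta_a(k)=|\mu(k,m)-\mu(k,a)|$. We use two facts.

First, the reference $a_h$ survived stages $0,\dots,h$, so $|D_i(m,a_h)|\le p_iK$ for all $i\le h$.

Second, suppose $k\in Q_s(m)\cap P_s(a)$ and $\delta_a(k)\ge g_s$. Let $i$ be the least index with $g_i\le\delta_a(k)$. The sets $Q$ and $P$ decrease from stage to stage, so

$$
i\le s,\qquad k\in D_i(m,a),\qquad\delta_a(k)\le2g_i.
\tag{4}
$$

(a) The case $h=0$ is trivial. Otherwise let $a=a_{h-1}$, so that $Q_h(m)\subseteq P_h(a)$. By (3), $v(k)-\mu(k,m)\le5g_h+\delta_a(k)$ on $Q_h(m)$. Either $\delta_a(k)<2g_h$, or (4) applies with $s=h-1$. The left side of (a) is therefore at most

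$$7g_h+\sum_{i<h}2g_ip_i\le7g_h+2\varepsilon\le9g_h.$$

(b) Fix $k$ with $\mu(k,m)\ge f(k)+\varepsilon$. Let $h\le H$ be the largest index with $k\in Q_h(m)$, and put $a=a_h$. Let $s\le h$ be the largest index with $k\in P_s(a)$.

We claim that $\delta_a(k)\ge g_s$. If $s=H$, this holds because $g_H=\varepsilon$. If $s<H$, then $k\notin P_{s+1}(a)$. This follows from the choice of $s$ when $s<h$, and from $k\notin Q_{h+1}(m)$ when $s=h$. Since $\mathcal C\subseteq\mathcal S$, we have $v\le f$. Then (3) gives $\mu(k,a)<f(k)-g_s$, which proves the claim.

By (4), $k\in D_i(m,a_h)$ for some $i\le h$, and $\mu(k,m)-f(k)\le\delta_a(k)\le2g_i$. Summing over the pairs $i\le h\le H$ bounds the left side of (b) by

$$\sum_{i\le h\le H}2g_ip_i\le\frac{2(H+1)^2\varepsilon}{j\ell^2}\le\frac{2\varepsilon}{j}.\qquad∎$$

### A.4 The Policy Update

Define $\mathrm{loss}(\pi)=\frac1K\sum_k[\mu^*(k)-\mu(k,\pi(k))]$.

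**Lemma 4.** *Suppose the messages in $\mathcal C$ have distinct types and no failure occurs. Then the messages in the catalog of $\pi'$ have distinct types, and $\mathrm{loss}(\pi')\le7\varepsilon$.*

*Proof.* By (3), $\hat w(k,a)$ is within $\varepsilon$ of $\max\{\mu(k,a),v(k)\}$. So two messages of the same type never differ by more than $2\varepsilon$ in Step 3. Hence $\mathcal C'$ has distinct types, and the condition $|\mathcal C'|<L$ never blocks an addition. The catalog of $\pi'$ is contained in $\mathcal C'$.

Let $f$ be defined by the final reference set. The definition of $\pi'$ gives

$$
\mu(k,\pi'(k))\ge\max_{a\in\mathcal C'}\hat w(k,a)-\varepsilon\ge\max_{a\in\mathcal S}\hat w(k,a)-3\varepsilon\ge f(k)-4\varepsilon.
$$

At most $j$ types are absent from $\mathcal C$. Choose one message of each. Each of them was cleared in some pass, and $f$ only increases between passes. Summing Lemma 3(b) over these messages gives $\frac1K\sum_k[\mu^*(k)-f(k)]\le3\varepsilon$. ∎

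By induction, in the absence of failures every phase starts with a catalog of distinct types and with $\mathrm{loss}(\pi)\le14\varepsilon$. The policies $\pi$ and $\pi_0$ differ on at most an $\varepsilon/2$ fraction of the contexts, so $\mathrm{loss}(\pi_0)\le15\varepsilon$.

### A.5 The Regret

For the analysis we let all phases finish, even past timeslot $T$. This can only increase the regret.

**Lemma 5.** *The expected regret of a phase, on the event of no failure, is*

$$
\lesssim\frac{L(K+M)+M\min\{\Phi,K/(\varepsilon\tau)\}}{\varepsilon}+N\Big\lceil\frac M\tau\Big\rceil.
$$

*Proof.* Charge every user the regret of both $\pi$ and $\pi_0$ in its context. Whether a timeslot belongs to the phase is decided before its users arrive. Since arrivals are balanced, this charge is $O(\varepsilon)$ per user in expectation. A user with context $k$ who is given $m$ for exploration is also charged the *excess* $(v(k)-\mu(k,m))_+$. Together these charges dominate the regret.

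A phase has at most $\ell^2$ stages. It suffices to bound the expected number of users and the expected excess in a stage that starts before any failure. Assume first that $j\ge1$, and write $\varphi=\varphi(j,\sigma)$, $g=g_h$ and $y=y_h$.

*Baseline and references.* We have $|\mathcal S|\le\min\{M,(\ell+1)L\}$. By Lemma 1(a), Step 1 and item (i) take $\lesssim KL/\varepsilon^2+N(M/\sigma+1)$ users. By (3), their excess is at most $5g|\mathcal S|Kn_h\lesssim KL/\varepsilon$.

*Duration of the tests.* For the probe test, $\theta n_h\lesssim j/(K\varepsilon g)$. When it runs on $b$ messages, $\mathbb E|E|\le\theta bK$. Also $\mathbb Ed\le2\theta b+\log K$, by the exponential moment bound for a maximum of $K$ binomial variables.

In unicast mode, Lemma 1(b) therefore gives $\lesssim(Mj+K+M\varphi)/\varepsilon^2$ users.

In group mode, a group of $b$ messages takes $\lesssim bj/\varepsilon^2+K/g^2+N$ users with the probe test. It takes at most $8yK+N$ users with the collision test. By the choice of test, both are

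$$\lesssim bj/\varepsilon^2+K\min\{y,g^{-2}\}+N.$$

In this mode $K\min\{y,g^{-2}\}\lesssim\sigma\varphi/\varepsilon^2\le K/\varepsilon^2$, and there are at most $M/\sigma+1$ groups. The total is $\lesssim(Mj+K+M\varphi)/\varepsilon^2+N(M/\sigma+1)$.

*Excess of the tests.* Suppose $m$ is sent at most $\omega$ times in expectation in each context of $Q_h(m)$. By Lemma 3(a), its expected excess is at most $9K\omega g$. For the probe test we take $\omega=\theta n_h$, stopping each pair at its quota, and the excess is $\lesssim j/\varepsilon$. For the collision test we take $\omega=24y/\sigma$. There $yg\lesssim j\sqrt{\sigma/K}/\varepsilon$ and $yg<1/g\le1/\varepsilon$, so the excess is $\lesssim\varphi/\varepsilon$.

The regret of the phase is thus

$$\lesssim\frac{L(K+M)+M\varphi}{\varepsilon}+\varepsilon N\Big(\frac M\sigma+1\Big).$$

Since $\sigma\ge\tau-L+j$, we have $j/\sigma\le L/\tau$. It follows that

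$$
\frac{Nj}\sigma\le\frac{NL}\tau,\qquad j\sqrt{\frac K\sigma}\le L\sqrt{\frac K\tau},\qquad\frac K\sigma\le\frac K{\tau-L+1},\qquad\varphi^3\le\frac K\sigma\cdot\frac{j^2K}\sigma\le K^2.
$$

So $\varphi\le\Phi$. Since $\tau-r\ge1$, we also have $\sigma\ge\max\{\tau-r,\varepsilon r/2\}\ge\varepsilon\tau/4$. This gives $\varphi\le4K/(\varepsilon\tau)$ and $\varepsilon NM/\sigma\le4NM/\tau$, which proves the lemma for $j\ge1$.

If $j=0$, only the catalog is sampled, and the regret is $\lesssim KL/\varepsilon+N$. ∎

The bound of Lemma 5 decreases in $\varepsilon$. At $\varepsilon=\varepsilon^*$ it is at most $2\varepsilon^*NT+N\lceil M/\tau\rceil$. There are at most $\ell$ phases, and the last policy has loss at most $14\varepsilon^*$. Hence $R(T)\lesssim\varepsilon^*NT+N\lceil M/\tau\rceil$. Together with $R(T)\le NT$, this gives $R(T)\lesssim\Gamma$ for balanced arrivals.

### A.6 Arbitrary Arrivals

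Send message 1 for $\lceil K\ell/N\rceil$ timeslots and record the empirical context frequencies $\hat\nu$. This costs at most $\min\{NT,K\ell+N\}\lesssim\Gamma$.

Split context $k$ into $1+\lfloor K\hat\nu_k\rfloor$ copies, for a total of $K'\in[K,2K]$ copies. Assign each later user to a uniform copy of its context. By the Chernoff bound, $\nu_k\le\max\{1/K,2\hat\nu_k\}$ for all $k$, except with negligible probability. Each copy $i$ then has arrival probability $u_i\le4/K'$.

Run Algorithm 1 on the $K'$ copies as follows. With probability $1/2$, present a user to the algorithm. Otherwise serve that user by the current default policy, and present in its place a fictitious user with a uniform copy and payoff $0$. The algorithm is not told which users are fictitious. No extra transmission is needed, because the catalog of the default policy is always reserved.

The algorithm faces an instance with

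$$
\nu_i'=\frac{u_i+1/K'}2,\qquad\mu'(i,m)=\frac{u_i}{2\nu_i'}\,\mu(k,m)\quad\text{for a copy $i$ of $k$}.
$$

This instance is balanced and has at most $L$ types. The expected true regret of the real users who are presented equals the regret in this instance. The expected true regret of the other users equals that of the default policy in this instance, which Section A.5 already charged to every user. So the bound at most doubles. Replacing $K$ by $K'$ changes $\Gamma$ by at most a constant factor. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Fix an algorithm. Let $R$ be its worst-case regret over instances with at most $L$ types, uniform arrivals and Bernoulli payoffs. It suffices to show that $R\gtrsim\min\{NT,X\}$ for each of the three summands $X$ in (1).

### B.1 Two Standard Bounds

Let one uniformly random message pay $1$ everywhere, and let all others pay $0$. The first timeslot has expected regret at least $N/2$. So does every timeslot $t\le M/(2\tau)$, since the good message has been sent by then with probability at most $t\tau/M$. Hence

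$$R\ge\tfrac18\min\{NT,\ N\lceil M/\tau\rceil\}.\tag{5}$$

Next we apply the argument of Auer et al. (2002) in each context. Divide the messages into $L$ nonempty classes. Independently in each context, let one uniformly random class pay $1/2+\gamma$ and the others $1/2$, where $\gamma\le1/4$.

Condition on the arrivals and on the means in the other contexts, and consider a context with $n$ arrivals. Compare with the instance in which all its means are $1/2$. Each use of the good class contributes at most $4\gamma^2$ to the Kullback–Leibler divergence. By the inequalities of Pinsker and Jensen, the expected regret in this context is at least $\gamma n(1/2-\gamma\sqrt{2n/L})$.

With $\bar n=NT/K$, the Cauchy–Schwarz inequality gives $\mathbb En^{3/2}\le\bar n\sqrt{1+\bar n}$. Taking $\gamma=\frac18\min\{1,\sqrt{L/(1+\bar n)}\}$ yields

$$R\ge\gamma NT/4\gtrsim\min\{NT,\sqrt{KLNT}\}.\tag{6}$$

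If $NT\le KL$, then (6) proves the theorem. If $M<\ell^2L$, then $M(L+\Phi)\le2\ell^2KL$, and (5) and (6) prove it. From now on we assume $NT\ge KL$ and $M\ge\ell^2L$.

### B.2 Hidden Types

**Lemma 6.** *Let $1\le j\le L-1$, $\varepsilon=R/(NT)$ and $\sigma=\tau-L+j+\varepsilon L$. Then $R\gtrsim\min\{NT,\sqrt{xMNT}\}$ in each of the following cases:*

*(a) $x=j$;*

*(b) $x=\varphi(j,\sigma)$, provided that $K\ge2L$ and $N\ge\ell L$.*

*Proof.* Set

$$
n=\Big\lceil\ell^4\max\Big\{1,\frac{NT}{Mx}\Big\}\Big\rceil,\qquad\gamma=\frac1{\sqrt{n\ell}},\qquad\rho=\frac1{2j},\qquad\beta=\frac{\ell NT}M\le\frac{nx}{\ell^3}.
$$

We show that $R\ge\gamma NT/32$, which implies the lemma. We use the following form of the Chernoff bound, for a sum $S$ of independent variables in $[0,b]$:

$$\Pr\{S\ge2\,\mathbb ES+bt\}\le e^{-t}.\tag{7}$$

**Step 1: the instance.** In case (b), choose $L-1-j$ *anchor* messages and give them disjoint blocks of $\lfloor K/(2L)\rfloor$ contexts. An anchor pays $1$ on its block and $0$ elsewhere. All other messages pay $0$ on the blocks. In case (a) there are no anchors. Call the remaining contexts *open*. There are at least $K/2$ of them.

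Choose distinct non-anchor messages $m_1,\dots,m_j$ uniformly at random. On an open context $k$, message $m_i$ has mean $(1+\gamma\xi^i_k)/2$. The $\xi^i_k$ are independent and equal $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$. The other non-anchor messages are *ordinary* and have mean $1/2$ on open contexts. There are at most $L$ types.

Let $B_i$ be the event that at most $\beta$ users receive $m_i$. Steps 2 and 3 show that

$$\Pr(B_i)\ge1-O(1/\ell).\tag{8}$$

Fix $i$ and condition on $(m_{i'},\xi^{i'})$ for all $i'\ne i$. Then $m=m_i$ is uniform on a set of at least $M/2$ messages. Let $\mathbb P_1$ be the joint law of $m$ and the run of the algorithm, with $\xi^i$ averaged out. Let $\mathbb P_0$ be this law when $m$ is made ordinary. Under $\mathbb P_0$, the run is independent of $m$ and has regret at most $R$.

Let $n_k$ be the number of payoffs of $m$ observed in the open context $k$. Define

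$$
U=\{k:n_k\ge n\},\qquad W=\sum_k\binom{\min\{n_k,n\}}2.
$$

**Step 2: few repeated observations.** We claim that, with $\mathbb P_0$-probability $1-O(1/\ell)$,

$$
B_i\text{ holds},\qquad|U|\le\frac{2j}{\ell^2},\qquad W\le\frac{2n^2j^2}{\ell^2}.
\tag{9}
$$

The expected number of users who receive $m$ is at most $2NT/M$. So $B_i$ fails with probability at most $2/\ell$. In case (a), $B_i$ gives $|U|\le\beta/n$ and $W\le\beta n$, and (9) follows.

In case (b), put $\alpha=\beta\sigma/N=\ell\sigma T/M$. The three terms in the definition of $\varphi$ give

$$
\alpha\le\frac{nj}{\ell^3},\qquad\frac{\alpha N}K\le\frac n{\ell^3},\qquad\frac{\alpha\beta N}K\le\frac{n^2j^2}{\ell^6}.
\tag{10}
$$

*Time on the air.* A block has fewer than $N/(8L)$ users in a timeslot with probability at most $e^{-N/(32L)}\le1/L$. Otherwise, omitting its anchor costs regret at least $N/(8L)$. So the expected total number of anchor omissions is at most $8\varepsilon LT+T$. The expected number of transmissions of non-anchor messages is then at most

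$$(\tau-L+j+2+8\varepsilon L)T\le8\sigma T.$$

Let $I$ be the set of timeslots in which $m$ is sent. Then $\mathbb E_0|I|\le16\sigma T/M$, so $|I|\le\alpha$ except with probability $16/\ell$.

*The size of $U$.* For a set $I'$ of timeslots and a set $U'$ of contexts, let $e(I',U')$ count the users who arrive in $I'$ with a context in $U'$. By (7), the inequality

$$e(I',U')\le\frac{2N}K|I'||U'|+\ell\,(|I'|+|U'|)$$

holds for all $I'$ and $U'$ at once, except with probability $\sum_{a,b\ge1}(Te^{-\ell})^a(Ke^{-\ell})^b=O(1/\ell)$. In particular, it holds for the adaptively chosen sets $I$ and $U$. With (10), this gives

$$n|U|\le\frac{2n|U|}{\ell^3}+\ell\alpha+\ell|U|.$$

Since $n\ge\ell^4$, we get $|U|\le2\ell\alpha/n\le2j/\ell^2$.

*The size of $W$.* The quantity $W$ counts pairs among the first $n$ payoffs of $m$ in each context.

Consider first the pairs within one timeslot. In expectation, at most $TN^2/(2K)$ pairs of users share a timeslot and a context. So the expected number of such pairs that both receive $m$ is at most $TN^2/(KM)=\beta N/(K\ell)$. Except with probability $1/\ell$, there are at most $\beta N/K$ of them. If there are any, then $\alpha\ge|I|\ge1$. Their number is therefore at most $\alpha\beta N/K$.

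For pairs in different timeslots, let $w_t(k)$ be the number of payoffs of $m$ in context $k$ before timeslot $t$, capped at $n$. Timeslot $t$ creates no such pair unless $t\in I$. It creates at most $\sum_{u=1}^Nw_t(x_t(u))$ pairs in any case. Given $m$ and the past, this is a sum of independent variables in $[0,n]$. By (7), it is at most $(2N/K)\sum_kw_t(k)+n\ell$ for every $t$, except with probability $Te^{-\ell}$. On $B_i$ we have $\sum_kw_t(k)\le\beta$. With (10),

$$
W\le\frac{3\alpha\beta N}K+\alpha n\ell\le\frac{3n^2j^2}{\ell^6}+\frac{n^2j}{\ell^2}\le\frac{2n^2j^2}{\ell^2}.
$$

This proves (9).

**Step 3: the likelihood ratio.** Write the payoffs of $m$ on open contexts as signs $s=\pm1$. Under $\mathbb P_0$ they are fair. The algorithm's choices contribute the same factors to both laws, and the $\xi^i_k$ are independent. Hence

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{k\text{ open}}\big(1+\rho(\lambda_k-1)\big),\qquad\lambda_k=\tfrac12\prod_s(1+\gamma s)+\tfrac12\prod_s(1-\gamma s),
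$$

where $s$ ranges over the signs observed in context $k$.

Let $z_k+1$ be the value of $\lambda_k$ computed from only the first $\min\{n_k,n\}$ signs. Put $\eta=\operatorname{artanh}\gamma\le2\gamma$. After $t$ signs with sum $S$, we have $\lambda_k=(1-\gamma^2)^{t/2}\cosh(\eta S)$. The next sign $s$ changes $\lambda_k$ by

$$\gamma s\,(1-\gamma^2)^{t/2}\sinh(\eta S).$$

By Hoeffding's inequality, $|S|\le\sqrt{t\ell}$ for all $k$ and all $t\le NT$, except with probability $2KNTe^{-\ell/2}=O(1/\ell)$. On this event $\eta|S|\le2$ whenever $t\le n$. So $z_k\le\cosh2-1\le3$, and the squared increment after $t$ signs is at most $16\gamma^4\ell t$.

Reveal the signs one at a time, and let $V$ be the running sum of the squared increments of all the $z_k$. On the event above and (9), its final value satisfies

$$V\le16\gamma^4\ell\,W\le32j^2/\ell^3=:v_0.$$

The process $V$ is predictable. Both $(\sum_kz_k)^2-V$ and $\sum_kz_k^2-V$ are $\mathbb P_0$-martingales. Stop them just before $V$ would exceed $v_0$ and apply Markov's inequality. Outside an event of probability $2/\ell$, whenever the final $V$ is at most $v_0$,

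$$\Big(\sum_kz_k\Big)^2\le\frac{32j^2}{\ell^2},\qquad\sum_kz_k^2\le\frac{32j^2}{\ell^2}.$$

For $k\notin U$, the factor in the likelihood ratio is $1+\rho z_k$, and we use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. For $k\in U$, the factor is at least $1-\rho\ge e^{-2\rho}$. Since $z_k\le3$,

$$
\log\frac{d\mathbb P_1}{d\mathbb P_0}\ge\rho\sum_kz_k-\rho^2\sum_kz_k^2-5\rho|U|\ge-O(1/\ell).
$$

This holds on a subset of $B_i$ of $\mathbb P_0$-probability $1-O(1/\ell)$. Therefore $\mathbb P_1(B_i)\ge1-O(1/\ell)$. Averaging over the conditioning gives (8).

**Step 4: the regret.** Say that an open context $k$ *belongs to $i$* if $\xi^i_k=1$ and $\xi^{i'}_k\ne1$ for all $i'\ne i$. This happens independently over $k$, with probability

$$\zeta=\frac1{4j}\Big(1-\frac1{4j}\Big)^{j-1}\in\Big[\frac3{16j},\frac1{4j}\Big].$$

Let $X_i$ count the users whose context belongs to $i$. Since $j\le\min\{K,NT\}$,

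$$
\mathbb EX_i\ge\frac{3NT}{32j},\qquad\mathbb EX_i^2\le NT\zeta+(NT)^2\Big(\frac\zeta K+\zeta^2\Big)\le\Big(\frac{NT}j\Big)^2.
$$

Each of these users incurs regret at least $\gamma/2$ unless it receives $m_i$. No user is counted for two values of $i$. Also $\beta\le NT/(\ell j)$, because $M\ge\ell^2L$. By (8) and the Cauchy–Schwarz inequality,

$$
R\ge\frac\gamma2\sum_{i=1}^j\mathbb E\big[(X_i-\beta)\mathbb I_{B_i}\big]\ge\frac{\gamma NT}2\Big(\frac3{32}-O(\ell^{-1/2})\Big)\ge\frac{\gamma NT}{32}
$$

for large $c_0$. ∎

### B.3 Choosing the Number of Hidden Types

Lemma 6(a) with $j=L-1$, together with (6), gives $R\gtrsim\min\{NT,\sqrt{L(K+M)NT}\}$. Only the last summand of (1) remains. If $K<2L$ or $N<\ell L$, then $\Phi\le\min\{K,N\}\le\ell L$, and that summand is already covered.

Otherwise let $\varepsilon=R/(NT)\in(0,1]$ and $\Psi=\min\{\Phi,K/(\varepsilon\tau)\}$. Then $K/\Psi\ge\max\{\tau-L+1,\varepsilon L\}$. Choose

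$$j=\min\{L-1,\lfloor K/\Psi\rfloor\}\ge1.$$

Then $\sigma=\tau-L+j+\varepsilon L\le3K/\Psi$, so $K/\sigma\ge\Psi/3$. We bound the other two terms of $\varphi(j,\sigma)$ in two cases.

* If $j=L-1$, then $j\ge L/2$ and $\sigma\le2\tau$. So $Nj/\sigma\ge\Psi/4$ and $j\sqrt{K/\sigma}\ge\Psi/3$.
* Otherwise $j\ge K/(2\Psi)\ge\sigma/6$. So $Nj/\sigma\ge N/6\ge\Psi/6$. Since $\Psi\le K^{2/3}$, also $j\sqrt{K/\sigma}\ge K/\sqrt{12\Psi}\ge\Psi/4$.

In both cases $\varphi(j,\sigma)\ge\Psi/6$. Lemma 6(b) now gives

$$
R\gtrsim\min\Big\{NT,\ \sqrt{\Phi MNT},\ \sqrt{\frac{KMNT}{\varepsilon\tau}}\Big\}.
$$

If the third term is the smallest, substituting $\varepsilon=R/(NT)$ gives $R^3\gtrsim KM(NT)^2/\tau$. Hence

$$R\gtrsim\min\Big\{NT,\ \sqrt{\Phi MNT},\ (KM/\tau)^{1/3}(NT)^{2/3}\Big\},$$

which completes the proof of Theorem 2. ∎

## Appendix C: Proof of Proposition 1

Since $T\ge MN$, we have $N\lceil M/\tau\rceil\le\sqrt{MNT}$. Since $T\ge ML^2$ and $L\le K$,

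$$\Phi^3\tau^2=(\Phi\tau)(\Phi^2\tau)\le NL\cdot L^2K\le K^2NT/M.$$

This says that the inner minimum in (1) is $\sqrt{\Phi MNT}$. Also $\Phi\le N$ gives $L(K+M)+M\Phi\le T$, so the outer minimum changes only constant factors. This proves the first claim.

Both $\tau\ge N$ and $\tau=L+\lceil K/L\rceil$ give $\Phi\le L$, which proves (a). Part (b) is (2) at $\tau=L$.

For (c), we have $\tau/2\le\tau-L+1\le\tau$ and $NL/\tau\ge K/\tau$. Moreover $K^{2/3}\ge(K/\tau)^{1/3}(L\sqrt{K/\tau})^{2/3}$. Hence $\Phi$ is within a factor $2$ of $\min\{K/\tau,L\sqrt{K/\tau}\}$. Comparing these two quantities with each other and with $L$ gives the three cases. ∎
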